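# Adapting to an Unknown Variance Function in Sparse Heteroscedastic Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a linear model with $p$ Gaussian covariates, at most $k$ non-zero coefficients, and symmetric errors whose scale is an unknown function of the mean. We propose an iterated Lasso that runs in polynomial time and needs no model for this function. The bound $k$ is given, $k\log(np)/n$ is small, and the design, the error density and the signal-to-noise ratio are non-degenerate. Let the variance function be piecewise monotone; it may vanish, jump or be unbounded. Then the direction of the coefficient vector is estimated, down to any prescribed polynomial accuracy, at the rate of an oracle that knows the optimal weights and uses a fixed fraction of the sample. Under further conditions on the variance function and the error density, the same estimator attains the minimax rate of the problem in which both are known. This rate is a Hellinger modulus and can be faster than that of the weighted oracle by a power of $n$. Neither comparison loses a logarithm if $k\ge\log n$ and $p/k$ exceeds a power of $n$. For arbitrary fixed designs and positive variances, an oracle inequality is proved for a second, computationally inefficient estimator.

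**Keywords:** adaptive estimation, heteroscedasticity, Lasso, minimax rate, variable selection.

**Mathematics Subject Classification:** primary 62J05; secondary 62C20.

## 1. INTRODUCTION

The Lasso (Tibshirani (1996)) and the adaptive Lasso (Zou (2006)) treat all observations as equally precise. Wagener and Dette (2013) showed that this wastes information when the error variance depends on the regression parameter. They constructed a weighted adaptive Lasso that behaves asymptotically like generalized least squares in the true submodel. Their variance function is known, twice differentiable and bounded away from zero and infinity, and their limit theorem requires $k^5=o(n)$. Their numerical work goes beyond these assumptions: the simulated variance functions vanish or are unbounded, and in the data example the variance is an unknown, non-monotone function of the mean. This raises the question of how much can be gained from heteroscedasticity whose form is unknown.

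In fixed dimension the optimal weights can be estimated nonparametrically under regularity conditions (Carroll (1982), Robinson (1987), Chiou and Müller (1999)). A variance that depends on the mean also carries information of its own about the coefficients (Jobson and Fuller (1980)), but likelihood methods that use it are sensitive to misspecification (Carroll and Ruppert (1982)). In high dimension, Kolar and Sharpnack (2012) estimated weights in a log-linear model, and Hermann and Holzmann (2020) obtained support recovery that is robust to heteroscedasticity. For a standard deviation equal to the absolute value of a linear form, Baby et al. (2023) obtained the rate $p/n+n^{-1/2}$, up to logarithms, with Gaussian design and $p<n$. Compton and Schramm (2026) studied variances that are unrelated to the covariates. They gave evidence that polynomial-time algorithms then need about $p^{3/4}n^{1/4}$ noiseless observations for exact recovery, although $p$ suffice for the weighted oracle. For identically distributed symmetric log-concave errors they attained the Hellinger modulus of Donoho and Liu (1991) adaptively, up to logarithms. We know of no earlier result giving the optimal rate, function by function, for an unknown variance function of the mean that may be irregular.

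The present paper gives such a result for the direction of the coefficient vector, which determines the signs and the relative sizes of the coefficients. We assume a Gaussian design with unknown, well-conditioned covariance, symmetric errors, a non-degenerate signal-to-noise ratio and a known bound $k$ with $k\log(np)\le cn$. One polynomial-time estimator then has the following properties, down to an accuracy $n^{-A}$ chosen by the user.

1. For every measurable variance function it reports a valid bound on its own error.
2. For every piecewise monotone variance function it attains the rate of the weighted oracle, up to a constant factor in the sample size. No continuity, boundedness or moment condition is needed.
3. Under additional shape, tail and growth conditions, and for errors with finite Fisher information, it attains the minimax rate for *known* variance function and error law. We prove the matching lower bound.

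In 2 and 3 a logarithmic factor may be lost unless $k\ge\log n$ and $p/k\ge n^\eta$ for some $\eta>0$. As an illustration, put $\delta=k\log(p/k)/n$ and let the variance be proportional to the absolute mean, as in the first simulation of Wagener and Dette (2013). The usual Lasso rate is $\sqrt\delta$ and the weighted oracle has the rate $\sqrt{\delta/\log(1/\delta)}$. The new estimator has the optimal rate $\delta$.

The estimator does not estimate weights. It adds artificial noise to the current fit, learns to predict that noise from the perturbed fit and the response, and turns the prediction into a new response for the Lasso. Several ingredients are known. Least squares recovers a single index under Gaussian design (Brillinger (1982), Plan and Vershynin (2016)). Predicting artificial noise is denoising score matching (Vincent (2011)). Score matching was used for regression with identically distributed errors by Feng et al. (2024), and smoothing by added noise for location estimation by Gupta et al. (2022). Our iteration is related to message passing (Rangan (2011), Ma and Ping (2017)), which Wadayama and Takahashi (2026) and Furudoi et al. (2026) combined with learned scores. What we add is a finite-sample contraction with an observable certificate, and two inequalities showing that step functions with few steps capture the relevant information up to a constant.

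Section 2 defines the estimator. Section 3 compares it with the weighted oracle and also treats fixed designs. Section 4 establishes minimax optimality and its consequences for variable selection. Section 5 contains examples, and the proofs are collected in Section 6.

## 2. PRELIMINARIES

We observe
$$Y_i=x_i^T\beta_0+\sigma(x_i^T\beta_0)\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $\sigma:\mathbb R\to[0,\infty)$ is measurable, $n,p\ge2$, and $\beta_0\in\mathbb R^p\setminus\{0\}$ is $k$-sparse, that is, has at most $k$ non-zero components. Let $X$ be the matrix with rows $x_i^T$ and let $\|\cdot\|$ be the Euclidean norm. Put
$$d=k\log(np),\qquad \delta_n=\frac{d+\log^2n}{n},\qquad \ell(b,\beta)=\Big\|\frac b{\|b\|}-\frac\beta{\|\beta\|}\Big\|,$$
with $\ell(0,\beta)=2$. Note that $\ell(b,\beta)\le2\|b-\beta\|/\|\beta\|$.

Except in Theorem 3.3, the $x_i$ are centered normal with covariance $\Gamma$. We write $\|b\|_\Gamma^2=b^T\Gamma b$ and standardize the model by
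$$\tau=\|\beta_0\|_\Gamma,\qquad\theta=\beta_0/\tau,\qquad s(z)=\sigma(\tau z)/\tau .$$
Let $Z,G,\varepsilon$ be independent, with $Z$ and $G$ standard normal and $\varepsilon$ distributed as $\varepsilon_1$. Then $(x_i^T\theta,Y_i/\tau)$ has the law of $(Z,Y^*)$, where $Y^*=Z+s(Z)\varepsilon$. The standard normal density is denoted by $\phi$.

The estimator has two building blocks. The first is a thresholded Lasso $\mathcal L(y,\lambda)$: minimize
$$\frac1{2n}\|y-Xb\|^2+\lambda\|b\|_1$$
up to an error $k\lambda^2$, and keep the $k$ components of largest modulus.

The second is a class of step functions on the plane. An *$N$-partition* divides the $t$-axis into at most $N$ intervals $I$. It then splits each strip $I\times\mathbb R$ into the band $\{(t,y):t\in I,\ y-\alpha_It\in J_I\}$ and its complement in the strip, where $\alpha_I\in\mathbb R$ and $J_I$ is an interval. An *$N$-step function* is constant on the cells of an $N$-partition. This class is invariant under shifts and rescalings of both coordinates.

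Fix $A\ge1$ and a large constant $K$. Let $\xi\sim\mathcal N(0,I_n)$ be independent of the data, let $[b]$ denote $b$ rounded towards zero to the grid $n^{-A-2}\mathbb Z^p$, and set
$$r_j=2^{-j}K^2\sqrt{d/n},\qquad\lambda_j=\frac{r_j}{K\sqrt k}.$$
Start with $b=\mathcal L(\operatorname{sign}(Y),\lambda_0)$ and $u_0=[b/\|b\|]$, or $u_0=0$ if $b=0$. For $j=0,1,\dots$ proceed as follows.

**Step 1.** Put $T=Xu_j+r_j\xi$. Maximize
$$\|\Pi\xi\|^2-K^6N\log n\tag{2.2}$$
over $N\le n$ and all $N$-partitions. Here $\Pi$ is the orthogonal projection of $\mathbb R^n$ that averages over those $i$ for which the points $(T_i,Y_i)$ lie in the same cell.

**Step 2.** If the maximum is smaller than $K^6d$, or if $r_j<n^{-A}$, stop and return $\widehat u=u_j$ and $\widehat r=r_j$.

**Step 3.** Otherwise use the maximizing $\Pi$ to define
$$\widetilde Y=T-r_j\frac{\|\xi\|^2}{\|\Pi\xi\|^2}\,\Pi\xi,\qquad u_{j+1}=[\mathcal L(\widetilde Y,\lambda_j)].\tag{2.3}$$

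The idea behind (2.3) is as follows. Under Gaussian design, the regression on $x_i$ of any function of $(T_i,Y_i)$ is a combination of $\beta_0$ and $u_j$. The coefficient of $u_j$ is proportional to the covariance of that function with $\xi_i$, which is observable. Formula (2.3) removes this covariance while keeping the noise small.

The computation takes polynomial time. As $\alpha$ varies, the numbers $Y_i-\alpha T_i$ have at most $n^2$ weak orderings, so bands cut out at most $n^4$ subsets of the data, and these can be listed. Criterion (2.2) is additive over strips and is maximized by dynamic programming along the ordered $T_i$. There are $O(A\log n)$ iterations. The same count shows that $N$-partitions induce at most $n^{6N}$ partitions of the data.

## 3. COMPARISON WITH THE WEIGHTED ORACLE

We use the following conditions, in which $\kappa\ge2$ is a constant.

(i) The $x_i$ are independent $\mathcal N(0,\Gamma)$ vectors, and the eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$.

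(ii) The $\varepsilon_i$ are independent of each other and of the covariates. They have a common symmetric density $f$ with $f(x)\le\kappa/(1+|x|)$ for all $x$ and $f\ge1/\kappa$ on $[-1,1]$.

(iii) $P(s(Z)\le\kappa)\ge1/\kappa$.

(iv) The function $\sigma$ is *$M$-monotone*: the real line can be partitioned into at most $M$ intervals, possibly single points, on each of which $\sigma$ is monotone.

Condition (ii) covers normal, Laplace, uniform and Cauchy errors. Condition (iii) says that the noise does not overwhelm the signal on some fixed fraction of the sample. Condition (iv) is the only restriction on the shape of $\sigma$ in this section. The estimator uses none of $\Gamma,f,\sigma,M$. All bounds hold for finite samples, so these objects may change with $n$.

**Theorem 3.1.** *There is $K_0=K_0(\kappa,A)$ with the following property. If* (i)–(iii) *hold, $K\ge K_0$ and $n\ge K^6d$, then with probability at least $1-1/n$*
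$$\ell(\widehat u,\beta_0)\le4\kappa^{3/2}\,\widehat r .$$

Thus $\widehat r$ gives a confidence radius for every measurable $\sigma$, and it never exceeds $K^2\sqrt{d/n}$. To describe how much smaller it can be, define
$$W(r)=\mathrm E\min\Big\{1,\frac{r^2}{s(Z)^2}\Big\},\qquad r_W(\delta)=\inf\{r\in(0,1]:W(r)\ge\delta\},$$
with $r/0=\infty$ and $\inf\emptyset=1$.

**Theorem 3.2.** *Let the assumptions of Theorem 3.1 and condition* (iv) *hold. Then with probability at least $1-2/n$*
$$\ell(\widehat u,\beta_0)\le4\kappa^{3/2}\,\widehat r\le C\max\{r_W(CM^3\delta_n),\,n^{-A}\},$$
*where $C$ depends only on $\kappa$, $A$ and $K$.*

**Remark 3.1.** The function $r_W$ is the rate of the weighted oracle. If $\mathrm Es(Z)^{-2}<\infty$, then $r_W(\delta)\sim(\delta/\mathrm Es(Z)^{-2})^{1/2}$ as $\delta\to0$, which is the harmonic-mean formula of generalized least squares. More generally, consider normal errors with standard deviations that are known and do not vary with the parameter. In that model $c\,r_W(k\log(p/k)/n)$ is a minimax lower bound, provided that $2\le k\le p/8$ and $W(r/D)\le W(r)/2$ on $(0,1]$ for some constant $D$ (see Section 6.5). Finally,
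$$k\ge\log n\ \text{ and }\ p/k\ge n^\eta\quad\Longrightarrow\quad\delta_n\le C_\eta\,k\log(p/k)/n.\tag{3.1}$$

**Remark 3.2.** Estimating the length of $\beta_0$ is a one-dimensional problem. Let $\widehat\beta$ be $\widehat u$ multiplied by the median of $Y_i/x_i^T\widehat u$ over a second sample of size $n$. Under the assumptions of Theorem 3.1,
$$\|\widehat\beta-\beta_0\|/\|\beta_0\|=O_P(\widehat r+n^{-1/2}),$$
as shown in Section 6.6. We do not claim that the term $n^{-1/2}$ is always optimal.

If computation is disregarded, an oracle inequality holds for the whole vector and every design. Let $R(x)$ be $\operatorname{sign}(x)$ times the largest number $2^{-l}\le|x|$ with integer $0\le l\le\log_2n$, and zero if there is none. For $N\le n$ let $\mathcal W_N$ be the finite set of vectors with components
$$w_i=R\big(x_i^Tv/g(x_i^Ta)\big).$$
Here $a$ is $k$-sparse, $v$ is $2k$-sparse, and $g:\mathbb R\to\{1,2,4,\dots,2^N\}$ has at most $N$ intervals of constancy. Put $\gamma_N^2=2\log(2n^2|\mathcal W_N|)$. Let $\check\beta$ be any $k$-sparse $b$ such that
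$$w^T\operatorname{sign}(Y-Xb)\le\gamma_N\|w\|\qquad\text{for all }N\le n,\ w\in\mathcal W_N,\tag{3.2}$$
and zero if there is none. This inverts a family of sign tests, as Dümbgen and Johns (2004) did for monotone median curves.

**Theorem 3.3.** *Let $x_1,\dots,x_n$ be arbitrary fixed vectors and assume* (ii) *and* (iv)*. Suppose that the numbers $\sigma_i=\sigma(x_i^T\beta_0)$ are positive and that $\max_i\sigma_i\le2^L\min_i\sigma_i$ for an integer $L\ge1$. Then with probability at least $1-1/n$*
$$\sum_{i=1}^n\min\Big\{1,\frac{(x_i^T(\check\beta-\beta_0))^2}{\sigma_i^2}\Big\}\le C\big(k\log(np)+ML\log n\big),$$
*where $C$ depends only on $\kappa$.*

## 4. MINIMAX OPTIMALITY

The weighted oracle ignores what the size of the errors reveals about $\beta_0$. The optimal rate takes this into account. Let $h$ be the Hellinger distance, that is, the $L^2$-distance between root densities. Let $Q_t$ be the law of $(Z-t,Y^*)$ and define
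$$H(r)=\sup_{|t|\le r}h^2(Q_t,Q_0),\qquad r_H(\delta)=\inf\{r\in(0,1]:H(r)\ge\delta\}.$$
We add three conditions.

(v) The function $\sigma$ is positive, $z\mapsto\sigma(z+t)/\sigma(z)$ is $M$-monotone for every $t$, and $P(s(Z)>x)\le\kappa x^{-1/\kappa}$ for all $x\ge1$.

(vi) The density $f$ is absolutely continuous and $\int(1+x^2)f'(x)^2/f(x)\,dx\le\kappa$.

(vii) There is $D\ge2$ such that $H(r/D)\le H(r)/2$ for $0<r\le1$.

Finitely many zeros of $\sigma$ are compatible with (v), because changing $\sigma$ at finitely many points does not change the model. The monotonicity requirements in (iv) and (v) hold, for some $M$, for every function given by a finite formula in arithmetic operations, real powers, $\exp$, $\log$, absolute values and indicators of intervals. Indeed, the real exponential field is o-minimal (Wilkie (1996)), and the members of a definable family have a bounded number of monotone pieces (van den Dries (1998), Chapter 3).

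The tail condition allows an infinite error variance. Condition (vi) is finiteness of the Fisher information for location and scale. Condition (vii) holds whenever $H(r)$ is of the order of a positive power of $r$. It implies
$$r_H(2\delta)\le D\,r_H(\delta).\tag{4.1}$$
The next lemma makes $H$ explicit.

**Lemma 4.1.** *Assume* (ii)*,* (vi) *and $\sigma>0$. For $0<r\le1$, with constants depending only on $\kappa$,*
$$H(r)\asymp r^2+W(r)+V(r),\qquad V(r)=\sup_{|t|\le r}\mathrm E\min\Big\{1,\log^2\frac{s(Z+t)}{s(Z)}\Big\}.$$

**Theorem 4.1.** *Let the assumptions of Theorem 3.1 and conditions* (iv)–(vii) *hold. Then with probability at least $1-2/n$*
$$\ell(\widehat u,\beta_0)\le4\kappa^{3/2}\,\widehat r\le C\max\{r_H(\delta_n),\,n^{-A}\},$$
*where $C$ depends only on $\kappa,A,K,M,D$. The term $n^{-A}$ can be omitted if $A\ge\log_2D$.*

**Theorem 4.2.** *Let $\Gamma$, $f$, $\tau$ and $\sigma>0$ be known and satisfy* (i)*,* (ii) *and* (vii)*. Let $2\le k\le p/8$ and $r_*=r_H(k\log(p/k)/n)$. There is $c=c(\kappa,D)>0$ with the following property. Let $\Theta$ be the set of vectors $\beta$ with $\|\beta\|_\Gamma=\tau$ and exactly $k$ non-zero components, each of modulus at least $cr_*\|\beta\|/\sqrt k$. Then every estimator $\widetilde\beta$ and every selector $\widetilde S\subset\{1,\dots,p\}$ satisfy*
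$$\sup_{\beta\in\Theta}P_\beta\big(\ell(\widetilde\beta,\beta)\ge cr_*\big)\ge\frac12,\qquad\sup_{\beta\in\Theta}P_\beta\big(|\widetilde S\,\triangle\operatorname{supp}\beta|\ge k/8\big)\ge\frac12.$$

In the regime (3.1), the rates $r_H(\delta_n)$ and $r_*$ agree up to a constant, by (4.1). Under the assumptions of both theorems and with $A\ge\log_2D$, ignorance of $\sigma$, $f$ and $\Gamma$ and the restriction to polynomial time together cost only a constant factor.

**Corollary 4.1.** *In the setting of Theorem 4.1 let $A\ge\log_2D$. Suppose that $\beta_0$ has exactly $k$ non-zero components, each of modulus at least $b_n\|\beta_0\|$. Then with probability at least $1-2/n$*
$$\#\{j:\operatorname{sign}(\widehat u_j)\ne\operatorname{sign}(\beta_{0,j})\}\le C\,r_H(\delta_n)^2/b_n^2.$$

Thus $\widehat u$ is sign consistent if $b_n/r_H(\delta_n)\to\infty$, and it makes $o(k)$ errors if $\sqrt k\,b_n/r_H(\delta_n)\to\infty$. In the regime (3.1), Theorem 4.2 shows that the second threshold has the optimal order. We do not claim this for the first.

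## 5. EXAMPLES

Let $\tau$ be fixed, let the errors be normal and let $\delta=\delta_n\to0$. Table 1 follows from Lemma 4.1 by elementary integration, and multiplying $\sigma$ by a constant does not affect it. Conditions (iii)–(vii) hold in every row.

**Table 1.** Orders of the oracle rate and of the optimal rate

| $\sigma(z)$ | $W(r)$ | $V(r)$ | $r_W(\delta)$ | $r_H(\delta)$ |
|---|---|---|---|---|
| $e^{\lvert z\rvert}$, $e^{2z}$, $e^{z^2}$ | $r^2$ | $r^2$ | $\delta^{1/2}$ | $\delta^{1/2}$ |
| $1+\lvert z\rvert^\gamma$, $0<\gamma<1/2$ | $r^2$ | $r^{1+2\gamma}$ | $\delta^{1/2}$ | $\delta^{1/(1+2\gamma)}$ |
| $1+I\{z>z_0\}$ | $r^2$ | $r$ | $\delta^{1/2}$ | $\delta$ |
| $\lvert z\rvert^{1/2}$ | $r^2\log(2/r)$ | $r$ | $(\delta/\log(1/\delta))^{1/2}$ | $\delta$ |
| $\lvert z\rvert^\gamma$, $\gamma>1/2$ | $r^{1/\gamma}$ | $r$ | $\delta^\gamma$ | $\delta^{\max(1,\gamma)}$ |

The table includes the four variance functions simulated by Wagener and Dette (2013). In the third row the variance is bounded above and below, so known weights improve only constants. Yet a single jump at an unknown place squares the rate.

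Theorem 3.2 also applies when (v) and (vii) fail. If a piecewise monotone $\sigma$ vanishes on a fixed interval, then $W$ is bounded below and the error is $O(n^{-A})$.

These are statements about rates. We have not optimized the constants or the running time, and we report no numerical experiments.

## 6. APPENDIX: PROOFS OF THE MAIN RESULTS

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$ and $A$. In particular, they do not depend on $K$. By (ii),
$$c\min(1,x)\le P(|\varepsilon|\le x)\le C\min(1,x),\qquad x\ge0.\tag{6.1}$$

### 6.1. Proof of Theorem 3.1

Write $\mathbf Z=X\theta$, and let $\|g\|_{(k)}$ be the Euclidean norm of the $k$ components of $g$ of largest modulus. We use two published facts.

- An $m\times q$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek (2001)).
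- Under (i), with probability at least $1-Ce^{-cn}$,
$$\|Xb\|/\sqrt n\ge c\|b\|-C\sqrt{(\log p)/n}\,\|b\|_1\quad\text{for all }b\tag{6.2}$$
(Raskutti et al. (2010), Theorem 1).

By symmetry of $\varepsilon$, (6.1) and (iii),
$$\mathrm E[Z\operatorname{sign}(Y^*)]=\mathrm E\big[|Z|I\{s(Z)|\varepsilon|<|Z|\}\big]\ge c,$$
because the event $\{s(Z)\le\kappa,\ |Z|\ge1/(2\kappa)\}$ has probability at least $1/(2\kappa)$. Hence, by Bernstein's inequality, Gaussian tail bounds and a union bound over supports, the following hold together with (6.2) with probability at least $1-1/(3n)$:
$$\begin{gathered}n/2\le\|\mathbf Z\|^2,\|\xi\|^2\le2n,\qquad\mathbf Z^T\operatorname{sign}(Y)\ge cn,\\ \|Xb\|\le C\sqrt n\|b\|,\quad|\xi^TXb|\le C\sqrt{nd}\,\|b\|\quad\text{for all $2k$-sparse }b.\end{gathered}\tag{6.3}$$

**Lemma 6.1.** *On the event* (6.2)*, if $b^*$ is $k$-sparse and $\|X^T(y-Xb^*)\|_{(k)}\le n\sqrt k\lambda/2$, then $\|\mathcal L(y,\lambda)-b^*\|\le C\sqrt k\lambda$.*

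*Proof.* Let $v$ be the error before thresholding. We may assume $\|v\|\ge\sqrt k\lambda$. The vector $g=X^T(y-Xb^*)/n$ has all but its $k$ largest components bounded by $\lambda/2$. Therefore $g^Tv\le\frac\lambda2(\sqrt k\|v\|+\|v\|_1)$. Comparing values of the objective gives
$$\frac{\|Xv\|^2}{2n}\le g^Tv+\lambda(2\sqrt k\|v\|-\|v\|_1)+k\lambda^2\le\frac\lambda2(7\sqrt k\|v\|-\|v\|_1).$$
Thus $\|v\|_1\le7\sqrt k\|v\|$. Since $n\ge K^6d$, (6.2) yields $c\|v\|^2\le\lambda\sqrt k\|v\|$. Thresholding at most doubles the error. □

**A uniform bound.** For $u\in\mathbb R^p$ put $a(u)=\theta^T\Gamma u$ and $v(u)=u-a(u)\theta$, so that $\theta^T\Gamma v(u)=0$. Let $\mathcal U_j$ be the set of $k$-sparse grid vectors with
$$\|v(u)\|_\Gamma\le r_j,\qquad\frac1{2\sqrt\kappa}\le a(u)\le2\sqrt\kappa.$$
This set is deterministic, and $|\mathcal U_j|\le e^{Cd}$ because $r_j\le r_0\le1/K$. Fix $j$ with $r_j\ge n^{-A}$ and $u\in\mathcal U_j$. Put $T=Xu+r_j\xi$ and
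$$X^\circ=X-\mathbf Z(\Gamma\theta)^T-r_j^{-1}\xi\,(\Gamma v(u))^T.$$
The rows $x_i^\circ$ are independent centered Gaussian vectors whose covariance has norm at most $C$. Moreover,
$$\operatorname{Cov}(x_i^\circ,\mathbf Z_i)=\Gamma\theta-\Gamma\theta=0,\qquad\operatorname{Cov}(x_i^\circ,T_i)=\Gamma u-a(u)\Gamma\theta-\Gamma v(u)=0.$$
Consequently $X^\circ$ is independent of $(\mathbf Z,T,Y)$.

Condition on these three vectors. For an $N$-partition let $E$ be the span of $\mathbf Z$, $T$ and the range of $\Pi$. There are at most $n^{6N}$ such spaces, each of dimension at most $2N+2$. Apply the operator norm bound to the projection onto $E$ of any $k$ columns of $X^\circ$. A union bound over the columns, $E$, $N$, $u$ and $j$ shows that, with probability at least $1-1/(3n)$,
$$\|X^{\circ T}e\|_{(k)}\le C\|e\|\sqrt{d+N\log n}\qquad\text{for all such }j,u,N,E\text{ and all }e\in E.\tag{6.4}$$

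**The initial step.** Let $a'\mathbf Z$ be the projection of $\operatorname{sign}(Y)$ onto $\mathbf Z$ and let $e$ be the residual. Then $\|e\|\le\sqrt n$, and $a'\ge c$ by (6.3). We have $X^Te=(X-\mathbf Z(\Gamma\theta)^T)^Te$, and the matrix on the right is independent of $e$. Hence $\|X^Te\|_{(k)}\le C\sqrt{nd}$ with probability at least $1-1/(3n)$. From now on we work on the intersection of all these events.

For large $K$, Lemma 6.1 applies with $b^*=a'\theta$. Rounding changes a $k$-sparse vector by at most $n^{-A-1}$, which is at most $r_j/K$ whenever $r_j\ge n^{-A}$. Therefore
$$\big\|u_0-\theta/\|\theta\|\big\|\le Cr_0/K.\tag{6.5}$$
Since $\kappa^{-1/2}\le1/\|\theta\|\le\kappa^{1/2}$, this gives $u_0\in\mathcal U_0$.

**The contraction.** Suppose that $u_j\in\mathcal U_j$ and that Step 3 is executed. Write $a=a(u_j)$, $v=v(u_j)$ and $\nu=r_j\sqrt n/\|\Pi\xi\|$. By (6.3) and the stopping rule,
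$$\frac{r_j}{\sqrt2}\le\nu\le\frac{r_j\sqrt n}{K^3\sqrt{d+N\log n}}\le\frac{2^{-j}}K.\tag{6.6}$$
The vector
$$\widetilde Y-Xu_j=r_j\Big(\xi-\frac{\|\xi\|^2}{\|\Pi\xi\|^2}\Pi\xi\Big)$$
is orthogonal to $\xi$, and its norm is at most $r_j\|\xi\|^2/\|\Pi\xi\|\le2\nu\sqrt n$. Since $\|Xv\|\le Cr_j\sqrt n$, we obtain $\|\widetilde Y-a\mathbf Z\|\le C\nu\sqrt n$.

Now write $\widetilde Y=a'\mathbf Z+e$ with $e\perp\mathbf Z$. Then $e\in E$, $|a'-a|\le C\nu$ and $\|e\|\le C\nu\sqrt n$. The orthogonality to $\xi$ and (6.3) give
$$|\xi^Te|=|\xi^TX(u_j-a'\theta)|\le C\nu\sqrt{nd}.$$
Furthermore $X^Te=X^{\circ T}e+r_j^{-1}(\xi^Te)\Gamma v$ and $\|\Gamma v\|\le Cr_j$. By (6.4) and (6.6),
$$\|X^Te\|_{(k)}\le C\nu\sqrt{n(d+N\log n)}\le Cnr_j/K^3\le n\sqrt k\lambda_j/2.$$
Lemma 6.1 yields $\|u_{j+1}-a'\theta\|\le Cr_j/K$. For large $K$ it follows that
$$\|v(u_{j+1})\|_\Gamma\le r_{j+1},\qquad|a(u_{j+1})-a(u_j)|\le C2^{-j}/K.$$
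The increments of $a(u_j)$ sum to at most $C/K$. Together with (6.5), induction shows that $u_j\in\mathcal U_j$ for every iterate. At the last one,
$$\ell(\widehat u,\beta_0)\le\frac{2\|v(\widehat u)\|}{a(\widehat u)\|\theta\|}\le4\kappa^{3/2}\,\widehat r.\qquad\square$$

### 6.2. Proof of Theorem 3.2

We must show that the algorithm does not stop too early. Define
$$I_N(r)=\sup_\psi\mathrm E\big[2G\psi-e^{|G|}\psi^2\big]=\sup_\psi\frac{(\mathrm E[G\psi])^2}{\mathrm E[e^{|G|}\psi^2]},$$
where $\psi$ ranges over $N$-step functions evaluated at $(Z+rG,Y^*)$, and $0/0=0$. For a given partition, the first supremum is attained by $\psi=\mathrm E[G\mid\text{cell}]/\mathrm E[e^{|G|}\mid\text{cell}]$. This function satisfies $|\psi|\le1$, and both $\mathrm E[G\psi]$ and $\mathrm E[e^{|G|}\psi^2]$ equal the optimal value. In particular $I_N\le1$.

For $u\in\mathcal U_j$ put
$$\rho_j(u)=\frac{(\|v(u)\|_\Gamma^2+r_j^2)^{1/2}}{a(u)}\in\Big[\frac{r_j}{2\sqrt\kappa},\,3\sqrt\kappa\,r_j\Big].$$

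**Lemma 6.2.** *There is $C_0$ such that, with probability at least $1-1/n$, the following holds for all $j$ with $r_j\ge n^{-A}$ and all $u\in\mathcal U_j$. If*
$$nI_N(\rho_j(u))\ge C_0K^6(d+N\log n)\quad\text{for some }N,\tag{6.7}$$
*then the maximum of* (2.2) *for $T=Xu+r_j\xi$ is at least $K^6d$.*

*Proof.* Fix $j,u,N$ satisfying (6.7); then $N\le n$. We have $T_i/a(u)=\mathbf Z_i+\rho_j(u)G_i$ with $G_i$ standard normal and independent of $(\mathbf Z_i,Y_i)$. Also $\xi_i=\chi G_i+\sqrt{1-\chi^2}\,G_i'$, where $\chi\ge1/\sqrt2$ and $G_i'$ is standard normal and independent of $(\mathbf Z_i,Y_i,G_i)$.

Choose $\psi$ as above with value $I\ge I_N(\rho_j(u))/2$. Put $\psi_i=\psi(T_i/a(u),Y_i/\tau)$ and $\zeta_i=2t\psi_i\xi_i-t^2\psi_i^2$, where $0<t\le1/2$. For the corresponding partition, $\|\Pi\xi\|^2\ge\sum_i\zeta_i$. Integrating out $G_i'$ and using $e^x\le1+x+x^2e^{|x|}$, we get
$$\mathrm Ee^{-\zeta_i/2}\le\mathrm E\exp(-t\chi\psi_iG_i+t^2\psi_i^2)\le1-t\chi I+Ct^2I\le e^{-cI}$$
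for a small constant $t$. By Markov's inequality, $P(\sum_i\zeta_i\le cnI)\le e^{-cnI/2}$. If $C_0$ is large, then $cnI/2\ge K^6(d+N\log n)$. A union bound over the $e^{Cd}$ pairs $(j,u)$ finishes the proof. □

The next lemma shows that step functions capture the information of the oracle. The difficulty is that this information may come from an interval much shorter than $r$, which the current fit cannot locate.

**Lemma 6.3.** *Under* (ii) *and* (iv)*, for every $0<r\le1$ there is $N\le CM\log(2/r)$ such that*
$$W(r)\le CM^2\big(I_N(r)+r^2\big).$$

*Proof.* Put $w=\min(1,r/s)$. For $m\in\mathbb Z$ let $B_m=[mr,(m+1)r)$ and
$$\pi_m=P(Z\in B_m),\qquad w_m=\inf_{B_m}w,\qquad\mu_m=\int_{B_m}w\phi,\qquad\mu=\max_m\mu_m.$$
Call $m$ *regular* if $B_{m-1}\cup B_m\cup B_{m+1}$ lies in one interval of monotonicity of $s$. At most $4M$ indices are irregular, and
$$\sup_{B_m}w\le\max(w_{m-1},w_{m+1})\qquad\text{for regular }m.\tag{6.8}$$
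We repeatedly use
$$\phi(z+x)\le\phi(z)e^{-zx}.\tag{6.9}$$
It shows that in a range $|z|\le C/r$ the density $\phi$ varies by a bounded factor over neighboring cells.

*(a) Information from whole cells.* If $|mr|\le3/r$ and $w_m\ge r$, let $\omega$ on $B_m$ be the power of two in $(w_m/2,w_m]$. Put $\omega=0$ elsewhere. Each set $\{m:w_m\ge x\}$ consists of at most $M$ runs of consecutive integers, so $\omega$ has at most $N\le CM\log(2/r)$ intervals of constancy; we take $N\ge3$. From $P(|Z|>1/r)\le r^2$, (6.8) and $w^2\le w$ we obtain
$$W(r)\le C\big(r^2+\mathrm E\omega^2(Z)+M\mu\big).\tag{6.10}$$

Take $\psi(t,y)=\omega(t)(2I\{y\le t\}-1)$. By symmetry of $\varepsilon$,
$$\mathrm E[G\psi]=\mathrm E\big[|G|\,\omega(Z+rG)\,I\{s(Z)|\varepsilon|<r|G|\}\big]\ge c\,\mathrm E\omega^2(Z).$$
For the inequality, keep only the event that $|G|\ge1/4$ and that $Z+rG$ lies in the same cell as $Z$. Its conditional probability given $Z$ is at least $c$, and (6.1) applies. By (6.9),
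$$\mathrm E[e^{|G|}\psi^2]=\mathrm E\Big[e^{|G|}\int\omega^2(t)\phi(t-rG)\,dt\Big]\le C\,\mathrm E\omega^2(Z).$$
Hence $\mathrm E\omega^2(Z)\le CI_N(r)$. By (6.10), it remains to prove
$$\mu\le CM\big(I_3(r)+r^2\big).\tag{6.11}$$

*(b) Rectangles.* For an interval $J$ put $q(z)=P(Y^*\in J\mid Z=z)$ and
$$g(t)=\mathrm E[(q\phi)(t-rG)],\qquad g^*(t)=\mathrm E[e^{|G|}(q\phi)(t-rG)].$$
The indicator $\psi$ of $[t_1,t_2]\times J$ is a 3-step function. Integration over $G$ gives $\mathrm E[G\psi]=r(g(t_1)-g(t_2))$. Therefore
$$I_3(r)\ge\frac{r^2(g(t_1)-g(t_2))^2}{\int_{t_1}^{t_2}g^*}.\tag{6.12}$$

We deduce that
$$I_3(r)\ge c\,w_m\pi_m\qquad\text{whenever }|mr|\le C/r.\tag{6.13}$$
Assume $w_m>0$ and let $z_1$ be the midpoint of $B_m$. By reflection we may assume $z_1>0$. Put $S=r/w_m\ge r$ and $J=[z_1-2S,z_1+2S]$. On $B_m$ we have $s\le S$ and hence $q\ge c$, so $g(z_1)\ge c\phi(z_1)$.

For $t\ge z_1$, (6.9) gives $\phi(t-rG)\le\phi(z_1)e^{C|G|}$, and thus $g^*(t)\le C\phi(z_1)$. By (ii), any positive multiple of $\varepsilon$ has density at most $\kappa/|x|$ at $x$. Hence $q(z)\le CS/|z-z_1|$, also where $s(z)=0$. Separating $|G|\le L/2$ from $|G|>L/2$ gives $g(z_1+LS)\le C\phi(z_1)/L$. For a large constant $L$ this is at most $g(z_1)/2$. Now (6.12) yields
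$$I_3(r)\ge cr^2\phi(z_1)/S\ge c\,w_m\pi_m.$$

*(c) Proof of* (6.11). We may assume $\mu\ge r^2$. Let $z_0$ be the midpoint of a cell with $\mu_m=\mu$, and take $J=[z_0-r,z_0+r]$. Then $q\le Cw$ everywhere and $q\ge cw$ on that cell. Since $e^{|x|}\phi(x)\le Ce^{-|x|}$,
$$rg(z_0)\ge c\mu,\qquad rg(t)\le rg^*(t)\le C\sum_m\mu_me^{-|t/r-m|}\le C\mu.\tag{6.14}$$
Let $L=C_2M$, with $C_2$ chosen below. If $g(t)\le g(z_0)/2$ for some $t\in[z_0,z_0+Lr]$, then (6.12) and (6.14) give $I_3(r)\ge c\mu/L$, as required.

Otherwise the sum in (6.14) is at least $c\mu$ for every such $t$. All $\mu_m$ are at most $\mu$. Hence for every such $t$ there is $m$ with $|t/r-m|\le C_1$ and $\mu_m\ge c_1\mu$, where $C_1$ and $c_1$ do not depend on $L$. If $C_2$ is large, more than $4M$ indices arise in this way, so one of them is regular.

For this index $\pi_m\ge c_1r^2$, and so $|mr|\le C/r$. By (6.8), a neighbor $m'$ satisfies $w_{m'}\pi_{m'}\ge c\mu$. Then (6.13) gives $I_3(r)\ge c\mu$. □

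To prove the theorem, put $r=2\max\{r_W(C_3M^3\delta_n),n^{-A}\}$. We may assume $r\le1$. Consider $j$ with $r_j\ge2\sqrt\kappa\,r$ and $u\in\mathcal U_j$. Then $\rho=\rho_j(u)$ satisfies $r\le\rho\le3\sqrt\kappa\,r_0\le1$. Lemma 6.3 provides $N\le CM\log n$ with
$$I_N(\rho)\ge cC_3M\delta_n-9\kappa K^4d/n.$$
Since $d+N\log n\le CMn\delta_n$, condition (6.7) holds if $C_3=C_3(\kappa,A,K)$ is large. On the event of Section 6.1 each iterate lies in $\mathcal U_j$. By Lemma 6.2 the algorithm does not stop at such a $j$. Hence $\widehat r<2\sqrt\kappa\,r$. □

### 6.3. Proof of Theorem 3.3

A family of $m$ affine functions on $\mathbb R^q$ has at most $(2m+1)^q$ sign patterns. Hence the numbers $x_i^Ta$, with $a$ $k$-sparse, have at most $p^k(n^2+1)^k$ weak orderings. Each ordering gives at most $(n+1)^{2N}$ vectors $(g(x_i^Ta))_i$. Given such a vector, $w$ is determined by the signs of at most $4n^2$ affine functions of the $2k$-sparse vector $v$. It follows that $\gamma_N^2\le C(d+N\log n)$.

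For $|w_i|\le1$, condition (ii) gives $\mathrm E[w_i\operatorname{sign}(\varepsilon_i+w_i)]\ge2w_i^2/\kappa$. By Hoeffding's inequality, with probability at least $1-1/n$, all $N\le n$ and $w\in\mathcal W_N$ satisfy
$$\sum_iw_i\operatorname{sign}(\varepsilon_i)\le\gamma_N\|w\|,\qquad\sum_iw_i\operatorname{sign}(\varepsilon_i+w_i)\ge\frac2\kappa\|w\|^2-\gamma_N\|w\|.$$
The first inequality shows that $\beta_0$ satisfies (3.2). Hence so does $\check\beta$.

Let $N=M(L+1)$; the claim is trivial if $N>n$. Write $\sigma_*=\min_i\sigma_i$. Let $g$ be $\sigma/\sigma_*$, truncated to $[1,2^L]$ and rounded up to a power of two. Take the vector $w\in\mathcal W_N$ defined by this $g$, $a=\beta_0$ and $v=(\beta_0-\check\beta)/\sigma_*$. With $t_i=x_i^T(\beta_0-\check\beta)/\sigma_i$ we have
$$w_it_i\ge0,\qquad|w_i|\le\min(1,|t_i|)\le4|w_i|+4/n.$$
Consequently
$$\gamma_N\|w\|\ge\sum_iw_i\operatorname{sign}(\varepsilon_i+t_i)\ge\sum_iw_i\operatorname{sign}(\varepsilon_i+w_i)\ge\frac2\kappa\|w\|^2-\gamma_N\|w\|.$$
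Thus $\|w\|\le\kappa\gamma_N$, and $\sum_i\min(1,t_i^2)\le32\kappa^2\gamma_N^2+32/n$. □

### 6.4. Proofs of Lemma 4.1, Theorem 4.1 and Corollary 4.1

Let $P_z$ be the law of $z+s(z)\varepsilon$. For $|t|\le r\le1$ write
$$w=\min(1,r/s),\qquad\Delta(z)=\log\frac{s(z+t)}{s(z)},\qquad\bar\Delta=\min(1,|\Delta|).$$
Let $m(z)$ be the power of two in $(s(z)/4,s(z)/2]$, and put $J_z=[z+t-m(z),z+t+m(z)]$. With $x=m(z)/s(z)\in(1/4,1/2]$ we have
$$P_{z+t}(J_z)=P(|\varepsilon|\le xe^{-\Delta(z)}),\qquad|P_z(J_z)-P(|\varepsilon|\le x)|\le Cw(z).$$
Since $f\ge1/\kappa$ on $[-1,1]$, it follows that
$$\operatorname{sign}(\Delta(z))\big(P_z(J_z)-P_{z+t}(J_z)\big)\ge c\bar\Delta(z)-Cw(z).\tag{6.15}$$
Also, the triangle inequality and shift invariance give
$$H(xr)\le(1+x)^2H(r),\qquad x\ge0.\tag{6.16}$$

*Proof of Lemma 4.1.* We have $Q_t(dz,dy)=\phi(z+t)P_{z+t}(dy)\,dz$. Hence $h(Q_t,Q_0)$ differs from $(\mathrm Eh^2(P_{Z+t},P_Z))^{1/2}$ by at most $h(\mathcal N(t,1),\mathcal N(0,1))\le|t|/2$.

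By (vi), the functions $(\sqrt f)'$ and $\frac12\sqrt f+x(\sqrt f)'$ have bounded $L^2$-norms. Changing first the location and then the scale gives $h(P_{z+t},P_z)\le C(w(z)+\bar\Delta(z))$. This proves the upper bound on $H$.

For the lower bound, the first marginals give $H(r)\ge cr^2$. The distance $h$ dominates total variation. The half-line $(-\infty,z+r]$ shows that $h(P_{z+r},P_z)\ge cw(z)$, so $W(r)\le CH(r)$. Finally, (6.15) gives $\bar\Delta(z)\le C(h(P_{z+t},P_z)+w(z))$, so $V(r)\le CH(r)$. □

**Lemma 6.4.** *Under* (ii) *and* (iv)–(vii) *there is $C'=C'(\kappa,M,D)$ such that, for every $0<\rho\le1$ and some $N\le C'\log(2/\rho)$,*
$$H(\rho)\le C'\big(I_N(\rho)+\rho^2\big).$$

*Proof.* Put $r=D^l\rho$. The integer $l$ and the constant $C_4$ below will depend only on $\kappa$. If $r>1$, then $H(\rho)\le2\le2D^{2l}\rho^2$. If $r\le1$ and $V(r)\le C_4(W(r)+r^2)$, Lemma 4.1 gives
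$$H(\rho)\le C(W(r)+r^2)\le CD^{2l}(W(\rho)+\rho^2),$$
and Lemma 6.3 applies. We may therefore assume $r\le1$ and $V:=V(r)>C_4(W(r)+r^2)$. In particular $H(r)\le CV$.

Choose $|t|\le r$ with $\mathrm E\bar\Delta^2(Z)\ge V/2$. Let $\omega(z)$ be the power of two in $(\bar\Delta(z)/2,\bar\Delta(z)]$ if
$$|z|\le1/r,\qquad\bar\Delta(z)\ge r,\qquad r\le s(z)\le r^{-2\kappa},$$
and zero otherwise. We have $P(s(Z)<r)\le W(r)$, and $P(s(Z)>r^{-2\kappa})\le\kappa r^2$ by (v). So for large $C_4$,
$$V/16\le\mathrm E\omega^2(Z)\le V.$$
Define
$$\psi(z,y)=\operatorname{sign}(\Delta(z))\,\omega(z)\,I\{y\in J_z\},\qquad F(x)=\mathrm E\psi(Z-x,Y^*).$$
Both $s$ and $\Delta$ are $M$-monotone, and only $C\log(2/r)$ levels of each are used. Hence $\psi$ is an $N$-step function with $N\le CM\log(2/r)$.

By (6.15), the Cauchy–Schwarz inequality and $\int(\phi(z+t)-\phi(z))^2/\phi(z)\,dz=e^{t^2}-1$,
$$F(0)-F(t)\ge c\,\mathrm E\omega^2(Z)-C\sqrt V\big(\sqrt{W(r)}+r\big)\ge c_2V\tag{6.17}$$
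if $C_4$ is large. By (6.9),
$$\mathrm E\psi^2(Z-x,Y^*)\le\int\omega^2(z)\phi(z+x)\,dz\le Ve^{|x|/r}.\tag{6.18}$$

We now smooth $F$. Put $F_\rho(x)=\mathrm EF(x-\rho G)$. For any two laws $P$ and $Q$,
$$\Big|\int\psi\,d(P-Q)\Big|^2\le2h^2(P,Q)\int\psi^2\,d(P+Q).$$
Combining this with (6.16), (6.18) and (vii), we get for $|x|\le r$
$$|F_\rho(x)-F(x)|\le C\sqrt{VH(\rho)}\;\mathrm E\big[(1+|G|)e^{|G|/2}\big]\le C2^{-l/2}V.$$
Fix $l$ so that this is at most $c_2V/4$. By (6.17) and the mean value theorem, some $x$ with $|x|\le r$ satisfies $|F_\rho'(x)|\ge c_2V/(2r)$.

Differentiation of the Gaussian kernel gives $\rho F_\rho'(x)=-\mathrm E[G\psi(Z+\rho G-x,Y^*)]$. By (6.18), $\mathrm E[e^{|G|}\psi^2(Z+\rho G-x,Y^*)]\le CV$. The shifted function $\psi(\cdot-x,\cdot)$ is again an $N$-step function. Therefore
$$I_N(\rho)\ge c(\rho/r)^2V\ge cD^{-2l}H(\rho).\qquad\square$$

*Proof of Theorem 4.1.* Put $r=2\max\{r_H(C_5\delta_n),n^{-A}\}$ and assume $r\le1$. For $r_j\ge2\sqrt\kappa\,r$ and $u\in\mathcal U_j$, Lemma 6.4 gives $N\le CC'\log n$ with
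$$I_N(\rho_j(u))\ge C_5\delta_n/C'-9\kappa K^4d/n.$$
For large $C_5$ this implies (6.7). As in Section 6.2, we conclude that $\widehat r<2\sqrt\kappa\,r$ with probability at least $1-2/n$. Inequality (4.1) moves $C_5$ outside $r_H$.

Since $H\le2$, we have $r_H(\delta)=1$ for $\delta>2$. Iterating (4.1) gives $r_H(\delta_n)\ge D^{-2}n^{-\log_2D}$, which proves the last assertion. □

*Proof of Corollary 4.1.* Each wrong sign on the support of $\beta_0$ contributes at least $b_n^2$ to $\ell^2(\widehat u,\beta_0)$. Since $\widehat u$ is $k$-sparse, it has no more false inclusions than false exclusions. The number of wrong signs is therefore at most $2\ell^2(\widehat u,\beta_0)/b_n^2$. □

### 6.5. Proof of Theorem 4.2

**An information bound.** Let $T_t=Z+B_{t^2}$, where $B$ is an independent Brownian motion. Write MI for mutual information and Ent for differential entropy. We first show that
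$$\mathrm{MI}(Z;Y^*\mid T_r)\le C(\log D)\,H(r),\qquad0<r\le1.\tag{6.19}$$

Let $p_x$ be the density of $(Z+x,Y^*)$, let $\bar p=\mathrm Ep_{tG}$, and let $G'$ be an independent copy of $G$. By the Cauchy–Schwarz inequality,
$$(\mathrm E[Gp_{tG}])^2=(\mathrm E[G(p_{tG}-p_{tG'})])^2\le4\bar p\;\mathrm E\big[G^2(\sqrt{p_{tG}}-\sqrt{p_{tG'}})^2\big].$$
Dividing by $\bar p$, integrating and using (6.16), we find
$$\mathcal J(t):=\mathrm E\big(\mathrm E[G\mid Z+tG,Y^*]\big)^2\le4\,\mathrm E[G^2H(t|G-G'|)]\le CH(t).$$

De Bruijn's identity says that the derivative of the entropy of a Gaussian convolution with respect to the added variance is half its Fisher information (Cover and Thomas (2006), Section 17.7). Applied conditionally on $Y^*$, it shows that $\mathrm{Ent}(T_t\mid Y^*)$ is a primitive of $\mathcal J(t)/t$. For $0<t<r$, the Markov property and $\mathrm{Ent}(T_t)\le\mathrm{Ent}(T_r)$ give
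$$\mathrm{MI}((T_t,T_r);Y^*)-\mathrm{MI}(T_r;Y^*)\le\mathrm{Ent}(T_r\mid Y^*)-\mathrm{Ent}(T_t\mid Y^*)\le C\int_0^r\frac{H(x)}x\,dx.$$
By (vii) the integral is at most $2(\log D)H(r)$. Mutual information is lower semicontinuous under weak convergence, and $\mathrm{MI}(T_r;Y^*)$ is finite. Letting $t\to0$ proves (6.19).

**The hypotheses.** By Lemma 4.10 of Massart (2007), there are sets $S_1,\dots,S_{\mathcal M}\subset\{2,\dots,p\}$ of size $k-1$ with
$$|S_m\triangle S_{m'}|\ge k/4\quad(m\ne m'),\qquad\log\mathcal M\ge ck\log(p/k).$$
We may assume $\mathcal M\ge8$, since eight disjoint sets are available. Let $e_1$ be the first coordinate vector and $\theta^0=e_1/\|e_1\|_\Gamma$. Project the indicator vector of $S_m$ onto the $\Gamma$-orthogonal complement of $e_1$, and normalize it to obtain $v_m$ with $\|v_m\|_\Gamma=1$. For a small $c_3=c_3(\kappa,D)$ put
$$r=\frac1{2\kappa}\,r_H\Big(\frac{c_3k\log(p/k)}n\Big),\qquad\beta_m=\tau\,\frac{\theta^0+rv_m}{\sqrt{1+r^2}}.$$
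Then $H(r)\le c_3k\log(p/k)/n$, and $r\ge c(\kappa,D)\,r_*$ by (4.1).

The vector $\beta_m/\|\beta_m\|$ has support $S_m\cup\{1\}$. Its first component is at least $c$, because $r\le1/(2\kappa)$, and its components in $S_m$ are at least $cr/\sqrt k$. Thus $\beta_m\in\Theta$ and $\ell(\beta_m,\beta_{m'})\ge cr$ for $m\ne m'$.

Put $T=\sqrt{1+r^2}\,x_1^T\theta^0$. Under $\beta_m$, the triple $(x_1^T\beta_m/\tau,\,T,\,Y_1/\tau)$ has the law of $(Z,T_r,Y^*)$. Let $Q$ be the law under which $x_1\sim\mathcal N(0,\Gamma)$ and $Y_1/\tau$ is drawn from the conditional law of $Y^*$ given $T_r=T$. This law does not depend on $m$. By (6.19),
$$\mathrm{KL}(P_{\beta_m}^{\otimes n},Q^{\otimes n})=n\,\mathrm{MI}(Z;Y^*\mid T_r)\le\tfrac16\log\mathcal M$$
if $c_3$ is small. By Fano's inequality, every rule for identifying $m$ has maximal error probability at least $1-\frac16-\log2/\log\mathcal M\ge\frac12$. Choosing the nearest $\beta_m$, or the nearest support, proves both assertions. □

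For the lower bound in Remark 3.1, use the same hypotheses with $r_W$ in place of $r_H$, and standard deviations $\sigma(\tau x_i^T\theta^0)$. Under $Q$ let $Y_1/\tau$ be conditionally normal with mean $x_1^T\theta^0/\sqrt{1+r^2}$ and variance $s^2(x_1^T\theta^0)+r^2/(1+r^2)$. The divergence per observation is at most
$$\frac12\mathrm E\log\Big(1+\frac{r^2}{s(Z)^2}\Big)\le\int_0^r\frac{W(t)}t\,dt\le2(\log D)W(r),$$
and Fano's inequality applies as before.

### 6.6. Proof of Remark 3.2

Condition on the first sample and work on the event of Section 6.1. For a new observation, $U=x_i^T\widehat u/a(\widehat u)$ has the form $Z+\rho G$ with $\rho\le C\widehat r$. The signs of $U$ and $Z$ differ with probability at most $\rho$. When they agree, $Y^*/U\le1+t$ is equivalent to
$$\operatorname{sign}(Z)\big(s(Z)\varepsilon-(1+t)\rho G\big)\le t|Z|.$$
Given $Z$, the left side is symmetric. Let $\rho\le t\le1$. On the event $\{s(Z)\le\kappa,\ |Z|\ge1/(2\kappa)\}$, its modulus is at most $t|Z|$ with conditional probability at least $ct$, by (6.1). Hence
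$$P(Y^*/U\le1+t)\ge\tfrac12+ct-\rho,$$
and the same bound holds for $P(Y^*/U\ge1-t)$. By Hoeffding's inequality, the sample median of $Y^*/U$ is $1+O_P(\widehat r+n^{-1/2})$. Finally, $\widehat\beta$ equals this median times $\beta_0+\tau v(\widehat u)/a(\widehat u)$, which proves the claim. □
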